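\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\wY}{\widetilde{\mathsf{Y}}}
\newcommand{\Since}{\mathbin{\mathsf{S}}}
\newcommand{\Trig}{\mathbin{\mathsf{T}}}
\newcommand{\LTL}{\ensuremath{\mathsf{LTL}}}
\newcommand{\pLTL}{\ensuremath{\mathsf{pLTL}}}
\newcommand{\FpLTL}{\ensuremath{\mathsf{F(pLTL)}}}
\newcommand{\GpLTL}{\ensuremath{\mathsf{G(pLTL)}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\step}{\mathrm{step}}

\title{Recognizing Intentional (Co)safety in \FpLTL{} and \GpLTL{}\\
via One-Letter Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

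\begin{abstract}
Intentionally safe and cosafe temporal formulas can be monitored by evaluating
them directly on the observed trace. Brunello, Geatti, Montanari, and
Saccomanno showed that recognizing them is in PSPACE for formulas $\G(\psi)$
and $\F(\psi)$, with $\psi$ pure past, interpreted over infinite words. Their
proof goes through an automaton for good prefixes, a language inclusion, and a
search for lasso-shaped paths.

We give a proof that needs none of these. The formula $\F(\psi)$ fails to be
intentionally cosafe exactly when there is a nonempty finite word on which
$\psi$ never holds, but after which every letter makes $\psi$ true. Such a word
can be guessed letter by letter in linear space, so by Savitch's theorem the
problem is decidable in deterministic quadratic space. The case of $\G(\psi)$
is dual. The same characterization shows that both problems are
PSPACE-complete.
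\end{abstract}

\section{Introduction}
\label{sec:intro}

A runtime monitor reads an execution and reports when the part seen so far
settles a specification. It accepts a \emph{good prefix}, whose continuations
all satisfy the specification, and rejects a \emph{bad prefix}, whose
continuations all violate it. For Linear Temporal Logic (\LTL), deterministic
automata for these prefixes may be doubly exponential in the formula
\citep{KV01}, which motivates methods that avoid them. Over finite words, for
instance, \citet{WKMM26} combine formula progression with satisfiability
checks.

A cheaper method is to evaluate the formula on the prefix itself, but its
verdict may come late. Consider $\F(\Y p)$, which says that some position is
immediately preceded by one where $p$ holds. Over infinite words,
$\langle\{p\}\rangle$ is already a good prefix, yet $\Y p$ becomes true only
one step later. \citet{KV01} call a safe formula \emph{intentionally safe} if
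evaluation detects all its bad prefixes, and they give an EXPSPACE upper bound
for recognizing such formulas. \emph{Intentionally cosafe} formulas are the
dual notion.

\citet{BGMS25} base their approach to monitoring on these notions. They focus
on the fragments \GpLTL{} and \FpLTL, which express exactly the safety and the
cosafety properties definable in \LTL{} \citep{CMP92}. Their main technical
result (their Theorem~3) is that intentionality in these fragments, over
infinite words, can be decided in PSPACE. They start from a deterministic
automaton for the prefixes detected by evaluation, and then
(i)~derive a second automaton and prove that it recognizes the good prefixes;
(ii)~reduce the problem to an inclusion between the two automata; and
(iii)~decide the inclusion on the fly, by testing reachable non-final states
for the absence of a lasso of non-final states.
We know of no other proof of this result.

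Our contribution is twofold.

First, we prove the same theorem without (i)--(iii). To learn whether
evaluation is \emph{ever} late, there is no need to identify the good prefixes:
if it is late on some word, then on some word it is late by just one letter. A
condition on all infinite continuations is thus replaced by a condition on the
next letter, which a plain loop can test. The only external result we use is
Savitch's theorem, which the original proof also needs.

Second, we obtain a matching lower bound as a by-product, by a direct reduction
from satisfiability over finite words.

The ingredients are classical. A prefix-closed set in which every word can be
extended by one letter consists of the prefixes of its infinite branches. Such
sets are the \emph{pruned trees} of descriptive set theory \citep{Kec95} and
the \emph{persistent} safety properties of \citet{Ros12}. The evaluation of a
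past formula with one bit per subformula is the monitoring algorithm of
\citet{HR02}. What we add is the observation that intentionality in these
fragments is a persistence test.

Section~\ref{sec:back} fixes the definitions. Section~\ref{sec:main} presents
the characterization, the algorithm, and the lower bound, and
Section~\ref{sec:conc} concludes. Appendix~\ref{app:proofs} contains the proofs
of the two lemmas and of the lower bound.

\section{Background}
\label{sec:back}

Our definitions are those of \citet{BGMS25}, restricted to the two fragments.
Let $\mathit{AP}$ be a finite set of atomic propositions and let
$\Sigma=2^{\mathit{AP}}$ be the set of \emph{letters}. We write $\Sigma^+$ and
$\Sigma^\omega$ for the nonempty finite words and the infinite words. Positions
are numbered from $0$.

\subsection{Pure past formulas}

The formulas of \pLTL{} are given by the grammar
\[
\alpha ::= p \mid \neg p \mid \alpha\lor\alpha \mid \alpha\land\alpha \mid
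\Y\alpha \mid \wY\alpha \mid \alpha\Since\alpha \mid \alpha\Trig\alpha
\qquad (p\in\mathit{AP}).
\]
At a position $i$ of a finite or infinite word $\sigma$, literals and Boolean
connectives have their usual meaning, and:
\begin{itemize}
\item $\sigma,i\models\Y\alpha$ iff $i>0$ and $\sigma,i-1\models\alpha$;
\item $\sigma,i\models\wY\alpha$ iff $i=0$ or $\sigma,i-1\models\alpha$;
\item $\sigma,i\models\alpha\Since\beta$ iff, for some $j\le i$, $\beta$ holds
  at $j$ and $\alpha$ holds at every $k$ with $j<k\le i$;
\item $\sigma,i\models\alpha\Trig\beta$ iff, for every $j\le i$, $\beta$ holds
  at $j$ or $\alpha$ holds at some $k$ with $j<k\le i$.
\end{itemize}
No clause looks beyond $i$. Hence \emph{extending a word does not change the
truth of a \pLTL{} formula at the existing positions}, a fact we use
throughout. For $\sigma\in\Sigma^+$, we write $\sigma\models\alpha$ if $\alpha$
holds at the last position of $\sigma$. The negation $\neg\alpha$ is the
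formula, of linear size, obtained by exchanging $p$ with $\neg p$, $\lor$ with
$\land$, $\Y$ with $\wY$, and $\mathsf{S}$ with $\mathsf{T}$.

The fragments \FpLTL{} and \GpLTL{} consist of the formulas $\F(\psi)$ and
$\G(\psi)$ with $\psi\in\pLTL$. An infinite word satisfies $\F(\psi)$ (resp.,
$\G(\psi)$) if $\psi$ holds at some (resp., every) position. The negation of
$\G(\psi)$ is $\F(\neg\psi)$.

\subsection{Intentionally (co)safe formulas}

A word $\sigma\in\Sigma^+$ is a \emph{good} (resp., \emph{bad}) \emph{prefix}
of a formula $\phi$ if $\sigma\cdot\sigma'$ satisfies (resp., violates) $\phi$
for all $\sigma'\in\Sigma^\omega$. A formula is \emph{cosafe} if every infinite
word satisfying it has a good prefix, and \emph{safe} if every infinite word
violating it has a bad prefix. Every $\F(\psi)$ is cosafe, since a prefix that
ends where $\psi$ holds is good. Dually, every $\G(\psi)$ is safe.

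An \emph{informative model} for $\phi$ is a word in $\Sigma^+$ that satisfies
$\phi$ under the finite-word semantics, with the future modalities \emph{weak
next} and \emph{release} replaced by their strong versions. Neither modality
occurs in $\F(\psi)$. So, in the only case we need, the definition reads:
\begin{equation}
\label{eq:inf}
\sigma \text{ is informative for } \F(\psi)
\quad\text{iff}\quad
\sigma,i\models\psi \text{ for some } i<|\sigma|.
\end{equation}

\begin{definition}[\citealp{KV01,BGMS25}]
A cosafe formula $\phi$ is \emph{intentionally cosafe} if each of its good
prefixes is informative for $\phi$. A safe formula $\phi$ is
\emph{intentionally safe} if each of its bad prefixes is informative for
$\neg\phi$.
\end{definition}

\section{Intentionality on infinite words}
\label{sec:main}

We prove the theorem of \citet{BGMS25} with an explicit space bound. From now
on, $n$ is the length of the input.

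\begin{theorem}
\label{th:main}
Whether a formula of \FpLTL{} (resp., \GpLTL), interpreted over infinite words,
is intentionally cosafe (resp., intentionally safe) can be decided in
deterministic space $O(n^2)$. In particular, both problems are in PSPACE.
\end{theorem}

The bad prefixes of $\G(\psi)$ are the good prefixes of its negation
$\F(\neg\psi)$, so the former is intentionally safe iff the latter is
intentionally cosafe. We therefore fix a formula $\F(\psi)$. Step~1 identifies
a finite witness that it is not intentionally cosafe, and Step~2 searches for
that witness.

\subsection{Step 1: Reducing intentionality to dead ends}

\begin{definition}[Dead end]
A word $\sigma\in\Sigma^+$ is \emph{pending} if $\psi$ holds at none of its
positions. A \emph{dead end} of $\psi$ is a pending word $\sigma$ such that
$\sigma\cdot b\models\psi$ for every letter $b$.
\end{definition}

By~\eqref{eq:inf}, the pending words are exactly those that are not
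informative. The idea of the next lemma is that, in the absence of dead ends, a
pending word can be kept pending forever.

\begin{lemma}
\label{lem:dead}
$\F(\psi)$ is intentionally cosafe iff $\psi$ has no dead end.
\end{lemma}

\paragraph{Examples.}
The formula $p$ has no dead end, because appending $\emptyset$ never makes it
true. The formula $\Y p$ has the dead end $\langle\{p\}\rangle$. For
$\F(\Y\Y p)$, the word $\langle\{p\}\rangle$ is a pending good prefix but not a
dead end, whereas its extension $\langle\{p\},\emptyset\rangle$ is one. Thus
the lemma does not describe all pending good prefixes. It only tells whether
one exists.

\subsection{Step 2: Guessing a dead end}

For $\sigma\in\Sigma^+$, let $\val(\sigma)$ be the set of subformulas of $\psi$
that hold at the last position of $\sigma$. Following \citet{HR02}, we maintain
this set without storing $\sigma$. Separating the current position from the
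earlier ones in the semantic clauses gives the table below, where $\gamma^-$ is
the truth value of $\gamma$ at the previous position.
\[
\begin{array}{c|c|c}
\text{subformula} & \text{value at position } 0 &
\text{value at a later position}\\ \hline
\Y\alpha & \text{false} & \alpha^-\\
\wY\alpha & \text{true} & \alpha^-\\
\alpha\Since\beta & \beta & \beta\lor(\alpha\land(\alpha\Since\beta)^-)\\
\alpha\Trig\beta & \beta & \beta\land(\alpha\lor(\alpha\Trig\beta)^-)
\end{array}
\]
Literals are read off the current letter, and Boolean connectives are evaluated
as usual. One bottom-up pass over $\psi$ therefore computes, in space $O(n)$,
functions $\init$ and $\step$ such that
\begin{equation}
\label{eq:step}
\val(\langle a\rangle)=\init(a),
\qquad
\val(\sigma\cdot a)=\step(\val(\sigma),a)
\qquad (\sigma\in\Sigma^+,\ a\in\Sigma).
\end{equation}

\begin{figure}[ht]
\centering
\begin{tabular}{rl}
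\hline
1 & guess a letter $a$; \ $V\gets\init(a)$\\
2 & \textbf{while} $\psi\notin V$:\\
3 & \qquad \textbf{if} $\psi\in\step(V,b)$ for every letter $b$:
    \textbf{accept}\\
4 & \qquad guess a letter $a$; \ $V\gets\step(V,a)$\\
5 & \textbf{reject}\\
\hline
\end{tabular}
\caption{Nondeterministic search for a dead end of $\psi$.}
\label{fig:alg}
\end{figure}

The algorithm in Figure~\ref{fig:alg} guesses a pending word and, after each
letter, tries all the letters that could come next.

\begin{lemma}
\label{lem:alg}
The algorithm in Figure~\ref{fig:alg} uses space $O(n)$, and it has an
accepting run iff $\psi$ has a dead end.
\end{lemma}

\subsection{Complexity of the problem}

By the theorem of \citet{Sav70}, a language accepted in nondeterministic space
$O(n)$ is decidable in deterministic space $O(n^2)$. By Lemma~\ref{lem:alg},
this applies to the existence of a dead end. By Lemma~\ref{lem:dead}, the
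opposite answer tells whether $\F(\psi)$ is intentionally cosafe. This proves
Theorem~\ref{th:main}.

Lemma~\ref{lem:dead} also yields a lower bound, because the example $\Y p$
generalizes: $\Y\alpha$ has a dead end exactly when $\alpha$ is satisfiable.

\begin{theorem}
\label{th:hard}
Both problems of Theorem~\ref{th:main}, with $\mathit{AP}$ part of the input,
are PSPACE-complete.
\end{theorem}

\section{Conclusions and Future Work}
\label{sec:conc}

Over infinite words, intentionality in \FpLTL{} and \GpLTL{} amounts to the
absence of a dead end, and deciding it is PSPACE-complete. The sets
$\val(\sigma)$ can be viewed as the states of the usual automaton for a past
formula, so our proof shares its starting point with that of \citet{BGMS25}.
The saving lies in what follows: Lemma~\ref{lem:dead} replaces the automaton
for good prefixes, its correctness proof, the inclusion test, and the lasso
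search. Moreover, the test in Line~3 is deterministic, so no nondeterministic
subroutine has to be complemented inside the search.

The absence of dead ends is an invariant of the reachable sets $\val(\sigma)$.
It would be interesting to see how well symbolic invariant checkers decide it
on practical specifications.

\appendix
\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dead}]
Let $\sigma$ be a dead end. Every infinite extension of $\sigma$ satisfies
$\psi$ at position $|\sigma|$, so $\sigma$ is a good prefix. Being pending, it
is not informative. Hence $\F(\psi)$ is not intentionally cosafe.

Conversely, suppose that there is no dead end, and let $\sigma$ be pending.
Then $\sigma\cdot b\not\models\psi$ for some letter $b$, so $\sigma\cdot b$ is
pending too. Repeating this step produces an infinite extension of $\sigma$ in
which $\psi$ never holds, so $\sigma$ is not a good prefix. Hence every good
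prefix is informative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
Let $\sigma$ be the word guessed so far. By~\eqref{eq:step}, $V=\val(\sigma)$
at Line~2. Line~3 is reached only if no nonempty prefix of $\sigma$ satisfies
$\psi$, that is, only if $\sigma$ is pending, and it then accepts iff $\sigma$
is a dead end. Conversely, all nonempty prefixes of a dead end are pending, so
the run that guesses its letters accepts, at the latest after the last one.

Propositions that do not occur in $\psi$ can be ignored, so a letter takes at
most $n$ bits, as does a set of subformulas. The algorithm stores a constant
number of these objects, and Line~3 enumerates the letters $b$ in the same
space. (To make all runs halt, reject after $2^n$ iterations: a shortest
accepting run never repeats a value of $V$.)
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Membership is Theorem~\ref{th:main}. Satisfiability of future-only \LTL{}
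formulas over nonempty finite words is PSPACE-complete \citep{DV13}. By the
standard device of reversing the words and replacing each future modality with
its past counterpart, it is PSPACE-hard to decide whether a given
$\alpha\in\pLTL$ is satisfied by some $\sigma\in\Sigma^+$.

For all $\sigma\in\Sigma^+$ and $b\in\Sigma$, we have
$\sigma\cdot b\models\Y\alpha$ iff $\sigma\models\alpha$. So every dead end of
$\Y\alpha$ satisfies $\alpha$. Conversely, let $\sigma$ be a shortest word
satisfying $\alpha$. Then $\Y\alpha$ fails at position $0$ by definition, and
at the other positions of $\sigma$ by minimality, so $\sigma$ is a dead end of
$\Y\alpha$. By Lemma~\ref{lem:dead}, $\alpha$ is unsatisfiable iff
$\F(\Y\alpha)$ is intentionally cosafe, which holds iff $\G(\wY\neg\alpha)$ is
intentionally safe. Since PSPACE is closed under complement, both problems are
PSPACE-hard.
\end{proof}

\end{document}
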